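\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Classification and Learning of Separable Tensor Subspaces: Exact Limits and a Phase Transition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many Kronecker-structured (K-S) classes can be told apart from one noisy tensor of order $K\ge3$, when its side lengths and multilinear ranks grow in proportion to $m$. First, we show that the critical noise power is of order $m^{(K-2)/2}$, and we derive the exact \emph{classification capacity} at this scale. It is a minimum over $K$ scalars, it is achieved by random classes, and a strong converse holds for every design. Next, for subspace classes, we give a closed form at all smaller noise powers. We then compare the capacity with those of unstructured classes and of classifiers based on matrix unfoldings. Finally, we find the exact Bayes error of learning the K-S model. For thin subspaces, or for large $K$, there is a first-order phase transition: the capacity has a corner, and the learning error jumps.
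\end{abstract}

\section{Introduction}

Videos, tomographic volumes and multichannel spectrograms are arrays with three or more indices. A common way to classify them is to assign each class one subspace per index, so that its signals lie near a tensor product of subspaces \cite{CA}. This is the Kronecker-structured (K-S), or Tucker, model. It needs far fewer parameters than a general subspace model, and one would like to know what this economy costs.

Nokleby, Rodrigues and Calderbank \cite{NRC} measure the limits of a subspace model by its \emph{classification capacity}, the growth rate of the number of classes that can be reliably discerned. Jindal and Nokleby \cite{JN} pose this question for K-S models with ranks proportional to the dimensions. They treat matrix signals and obtain high-SNR bounds that do not match in general. In this paper we answer their question exactly for tensors of every order $K\ge3$. The answer has a different form from their bounds, because a class now has $O(m^2)$ parameters while a signal has about $m^K$ entries. As many as $e^{\Theta(m^2)}$ classes remain discernible at an SNR that vanishes polynomially in $m$.

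The closest exact results concern tensor estimation. The mutual information of spiked tensors is known for rank one \cite{Les,BMM} and for bounded rank \cite{Ree,CMX}. For Tucker models, minimax rates are known up to constants \cite{ZX}. When the rank is proportional to the dimension, exact formulas are known for denoising a rotationally invariant \emph{matrix} \cite{Bun,Mai,PBM}, and for problems that reduce to it, such as learning a quadratic network \cite{Mai2}. To our knowledge, no exact formula was known for Tucker tensors of proportional rank, either for classification or for learning.

Our starting point is to regard the covariance of each mode as a single vector of dimension about $m^2/2$. We show that at the critical noise level, a K-S signal of proportional rank carries the same information as a \emph{rank-one} spiked tensor built from these $K$ vectors. We solve that model by the convexity method of Chen, Mourrat and Xia \cite{CMX}. Matrix denoising takes the place of the usual scalar channel, as it does in \cite{Mai2}. The modes do not decouple: knowledge of each mode raises the effective SNR of the others. This feedback produces the phase transition, and it is what unfolding the tensor discards.

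Section \ref{s:def} describes the model. In Section \ref{s:cap} we derive the capacity and compare it with two benchmarks. In Section \ref{s:learn} we derive the learning error and establish the phase transition. Supporting proofs are in the appendices.

\section{Problem Definition}\label{s:def}

\subsection{Kronecker-structured Signal Model}

Fix $K\ge3$. A class is described by dictionaries $A_k\in\mathbb R^{m_k\times n_k}$, and its vectorized signal is
\[
y=(A_1\otimes\cdots\otimes A_K)x+z,\qquad x\sim\mathcal N(0,I_N),\quad z\sim\mathcal N(0,\sigma^2I_M),
\]
where $x$ and $z$ are independent, $M=\prod_km_k$ and $N=\prod_kn_k$. Put
\[
S_k=A_kA_k^T,\qquad S=S_1\otimes\cdots\otimes S_K,\qquad \epsilon=1/\sigma^2 .
\]
We identify a class with its factors $S_k$. Its density is $p_S=\mathcal N(0,\sigma^2I+S)$. Taking $K=3$ and $A_3=I$ gives the matrix model of \cite{JN} observed over $m_3$ independent frames.

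We let $m\to\infty$ with $m_k/m\to\kappa_k\in(0,\infty)$. Logarithms are natural. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms.

The \emph{spectrum} $\Lambda=(\Lambda_1,\dots,\Lambda_K)$ of a class consists of the diagonal eigenvalue matrices of the $S_k$. A sequence of spectra, possibly random, has \emph{type} $\mu=(\mu_1,\dots,\mu_K)$ if all eigenvalues lie in a fixed interval $[0,\bar s]$ with probability tending to one, and the empirical law of each $\Lambda_k$ tends weakly in probability to $\mu_k$. We write
\[
a_k=\int s\,d\mu_k(s),\qquad b_k=\int s^2\,d\mu_k(s),
\]
and assume $a_k>0$. There are two main examples, both with $n_k/m_k\to p_k$.
\begin{itemize}
\item For \emph{subspace classes}, $A_k$ has orthonormal columns. Then $\mu_k=(1-p_k)\delta_0+p_k\delta_1$ and $a_k=b_k=p_k$.
\item Under the prior of \cite{JN}, $A_k$ has i.i.d.\ $\mathcal N(0,1/n_k)$ entries. Then $\mu_k$ is a Marchenko--Pastur law with $a_k=1$ and $b_k=1+1/p_k$.
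\end{itemize}
Let $\pi_\Lambda$ be the law of the class $S_k=O_k\Lambda_kO_k^T$ with independent Haar orthogonal $O_k$, and let $\bar p_\Lambda=\int p_S\,d\pi_\Lambda(S)$.

\subsection{Classification Capacity}

A classification problem consists of $L$ equiprobable classes, and $P_e$ denotes its maximum-likelihood error probability. A sequence of problems has type $\mu$ if the spectrum of a uniformly chosen class does. In an \emph{invariant ensemble} the classes are i.i.d., and each has law $\pi_\Lambda$ given its spectrum $\Lambda$. The prior of \cite{JN} is such an ensemble.

We let $L=\lceil e^{Rm^2}\rceil$ and call $R$ the classification rate. The capacity is the supremum of the rates at which $P_e\to0$ is possible. We use the standard threshold bounds of channel coding, in which $S$ denotes the true class.

\begin{lemma}[see \cite{PPV}]\label{l:code}
Let $\gamma>0$. For i.i.d.\ classes with $\bar p=\E p_S$,
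\[
\E P_e\le\Pr\big[\log(p_S(y)/\bar p(y))\le\log L+\gamma\big]+e^{-\gamma}.
\]
For any problem and any probability density $f$,
\[
1-P_e\le\Pr\big[\log(p_S(y)/f(y))>\log L-\gamma\big]+e^{-\gamma}.
\]
\end{lemma}

\subsection{Information in a Single Mode}

Let $f_{k,r}$ be the density of the free convolution of $\mu_k$, dilated by $\sqrt r$, with the semicircle law of variance one. For $r\ge0$ and $q\in[a_k^2,b_k]$, define
\begin{align}
\iota_k(r)&=\frac18+\frac12\iint\log|s-t|\,f_{k,r}(s)f_{k,r}(t)\,ds\,dt,\\
J_k(q)&=\sup_{r\ge0}\Big\{\iota_k(r)-\frac r4(b_k-q)\Big\}.
\end{align}
The first is the matrix denoising formula of \cite{Mai,PBM}. Appendix \ref{a:one} proves it under our assumptions.

\begin{lemma}\label{l:one}
Let $S\sim\pi_\Lambda$ with $\Lambda$ deterministic of type $\mu$. Let $W$ be an independent symmetric matrix with density proportional to $\exp(-m_k\tr W^2/4)$. Then
\[
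m_k^{-2}I(S_k;\sqrt r\,S_k+W)\to\iota_k(r).
\]
The function $\iota_k$ is concave, and it is continuously differentiable on $(0,\infty)$ with $0\le\iota_k'(r)\le1/(4r)$. It is unbounded unless $\mu_k$ is a point mass. For an absolute constant $c$,
\begin{equation}\label{e:small}
0\le \frac r4(b_k-a_k^2)-\iota_k(r)\le c\,\bar s^2b_kr^2 .
\end{equation}
\end{lemma}

Thus $J_k$ is convex, lower semicontinuous and nondecreasing. It vanishes at $a_k^2$, it is finite for $q<b_k$, and
\begin{equation}\label{e:J}
J_k(q)\ge\frac{(q-a_k^2)^2}{64c\,\bar s^2b_k}.
\end{equation}

\section{Classification Capacity}\label{s:cap}

For $q\in\prod_k[a_k^2,b_k]$, let
\begin{equation}\label{e:C}
\Psi_\lambda(q)=\frac\lambda4\Big(\prod_{k=1}^Kb_k-\prod_{k=1}^Kq_k\Big)+\sum_{k=1}^K\kappa_k^2J_k(q_k),
\qquad C(\lambda)=\min_q\Psi_\lambda(q).
\end{equation}
The function $C$ is concave and Lipschitz.

\begin{theorem}\label{t:cap}
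Suppose that $M/(\sigma^4m^2)\to\lambda\in[0,\infty)$. Then the classification capacity is $C(\lambda)$. More precisely:
\begin{enumerate}
\item If $R<C(\lambda)$, then $\E P_e\to0$ for every invariant ensemble of type $\mu$.
\item If $R>C(\lambda)$, then $\E P_e\to1$ for every sequence of problems of type $\mu$, whether random or designed.
\end{enumerate}
\end{theorem}

For $\lambda>0$, the optimality conditions in \eqref{e:C} are
\[
q_k=b_k-4\iota_k'(r_k),\qquad r_k=\lambda\kappa_k^{-2}\prod_{j\ne k}q_j .
\]
Each mode thus behaves like a matrix denoising problem whose SNR depends on how well the other modes are known.

The proof uses two lemmas. In both, $\Lambda$ is deterministic of type $\mu$ and the true class is $S^*\sim\pi=\pi_\Lambda$. By orthogonal invariance we may fix $S^*$ when convenient. Define the \emph{overlaps} of two classes by
\[
Q_k(S,S')=m_k^{-1}\tr S_kS_k',\qquad Q_0=\prod_{k=1}^KQ_k ,
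\]
and put $m_0=m$, $\kappa_0=1$ and $b_0=\prod_{k\ge1}b_k$. Regard
\[
x_0=\sqrt{m^2/(2M)}\,S,\qquad x_k=\sqrt{m_k/2}\,S_k\quad(k\ge1)
\]
as vectors in Euclidean spaces of symmetric matrices. Then $x_k\cdot x_k'=m_k^2Q_k/2$ for $0\le k\le K$. For $r\in[0,\infty)^{K+1}$, introduce the auxiliary observations
\[
w_k=\sqrt{r_k}\,x_k^*+z_k,\qquad 0\le k\le K,
\]
with independent standard Gaussian $z_k$. Let $i_m(r)=m^{-2}I(S^*;w)$. Note that $w_0$ is a rank-one spiked tensor in the variables $x_1,\dots,x_K$. The first lemma says that $y$ acts as one more observation of this kind.

\begin{lemma}\label{l:univ}
Under the scaling of Theorem \ref{t:cap}, for each fixed $r$,
\[
m^{-2}I(S^*;y,w)=i_m(r_0+\lambda,r_1,\dots,r_K)+o(1).
\]
The information densities of $y$, of $w$ and of $(y,w)$ have variance $O(m^2)$.
\end{lemma}

\begin{IEEEproof}
Since $K\ge3$, we have $m/\sqrt M\to0$ and $\epsilon\to0$. Write $y=\sigma(I+\epsilon S^*)^{1/2}g$ with $g$ standard Gaussian, and put $\chi(A)=g^TAg-\tr A$. Let
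\[
V_S=I-(I+\epsilon S^*)^{1/2}(I+\epsilon S)^{-1}(I+\epsilon S^*)^{1/2}=\epsilon(S-S^*)+O(\epsilon^2),
\]
with the error in operator norm. Then $\log(p_S(y)/p_{S^*}(y))=\xi(S)-D(S)$, where
\[
\xi(S)=\tfrac12\chi(V_S),\qquad D(S)=-\tfrac12\tr V_S-\tfrac12\log\det(I-V_S).
\]
An independent Gaussian observation of $x_0^*$ at SNR $\lambda$, with noise $z'$, has log-likelihood ratio $\zeta(S)-D_0(S)$, where
\[
\zeta(S)=\sqrt\lambda\,z'\cdot(x_0-x_0^*),\qquad D_0(S)=\frac{\lambda m^2}{4M}\|S-S^*\|_F^2 .
\]
Since $D=\|V_S\|_F^2/4+O(\epsilon^3M)$, we have $D=D_0+o(m^2)$ uniformly in $S$.

We interpolate between $\xi$ and $\zeta$, in the manner of \cite{NPV}. Let $U(S)$ be the log-likelihood ratio of $w$, and set
\[
\phi(t)=\E\log\int\exp\big(\sqrt t\,\xi+\sqrt{1-t}\,\zeta-D_0+U\big)\,d\pi .
\]
Then $-\phi(1)=I(S^*;y,w)+o(m^2)$. The SNRs of independent Gaussian observations add, so $-\phi(0)=m^2i_m(r_0+\lambda,r_1,\dots,r_K)$.

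Integration by parts gives $\E[\xi(S)F(g)]=\frac12\E[V_Sg\cdot\nabla F(g)]$. Applying this to $\xi$, and the usual Gaussian identity to $\zeta$, we obtain
\[
\phi'(t)=\tfrac12\E\big[\Delta(S,S)-\Delta(S,S')\big].
\]
Here $S,S'$ are independent draws from the normalized integrand, and
\[
\Delta(S,S')=\tfrac12g^TV_SV_{S'}g-\frac{\lambda m^2}{2M}\tr\big[(S-S^*)(S'-S^*)\big].
\]
The matrix in brackets is a signed sum of four Kronecker products of bounded norm. Lemma \ref{l:net} in Appendix \ref{a:net} therefore gives
\[
\E\sup_{S,S'}|\Delta|=O\big(\epsilon^2m\sqrt M+\epsilon^3M+|\epsilon^2M-\lambda m^2|\big)=o(m^2).
\]
This proves the first claim.

The information density of $(y,w)$ is $-\log\int e^{\xi-D+U}d\pi$. Its gradient has norm $O(\epsilon|g|)$ in $g$ and $O(m)$ in the $z_k$. The Gaussian Poincar\'e inequality bounds its variance by $O(m^2)$. The same argument applies to $y$ or $w$ alone.
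\end{IEEEproof}

From now on, $Q_k$ without arguments is the overlap of $S^*$ with a draw from the posterior. The first and second derivative formulas for Gaussian channels \cite{GSV,PP} give
\begin{equation}\label{e:der}
\partial_ki_m=\frac{\kappa_k^2}4(b_k-\E Q_k)+o(1),\qquad
\partial_j\partial_ki_m=-\frac1{2m^2}\E\|\Cov(x_j^*,x_k^*\mid w)\|_F^2 .
\end{equation}
The entrywise square of a covariance matrix is positive semidefinite, so $i_m$ is jointly concave. It is also uniformly Lipschitz. Hence every subsequence of $i_m$ has a locally uniformly convergent subsequence.

\begin{lemma}\label{l:gauss}
Suppose that $i_m\to i$ along a subsequence.
\begin{enumerate}
\item If $i$ is differentiable at $r\in(0,\infty)^{K+1}$, then each $Q_k$ converges in probability to $q_k=b_k-4\kappa_k^{-2}\partial_ki(r)$. Moreover, $q_0=\prod_{k\ge1}q_k$ and
\begin{equation}\label{e:low}
i(r)\ge\Psi_{r_0}(q_1,\dots,q_K).
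\end{equation}
\item We have $i(\lambda,0,\dots,0)=C(\lambda)$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
The concentration argument follows \cite{BM}, and the tangent plane argument follows \cite{CMX}.

\textbf{Concentration.} Concavity and \eqref{e:der} give $\E Q_k\to q_k$. Put $\beta=\sqrt{r_k}$ and $F(\beta)=m^{-2}\log\int e^Ud\pi$. By Lemma \ref{l:univ}, $F\to-i$ in probability. For a posterior draw $S$, let
\[
X=m^{-2}\partial_\beta U=m^{-2}\big(z_k\cdot(x_k-x_k^*)-\beta|x_k-x_k^*|^2\big).
\]
Writing $\langle\cdot\rangle$ for the posterior mean, we have
\[
m^{-2}\log\langle e^{\delta m^2X}\rangle=F(\beta+\delta)-F(\beta)+O(\delta^2).
\]
Since $i$ is differentiable at $r$, the Chernoff bound with small $\delta$ of either sign shows that $X$ tends in probability to a constant. As $X$ is bounded in $L^2$ and $Q_k$ is bounded, $\Cov(X,Q_k)\to0$.

On the other hand, $|x_k|$ is constant on the support of $\pi$. Integration by parts in $z_k$ gives
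\[
\Cov(X,Q_k)=\frac{\beta m_k^2}{2m^2}\Big(2\Var Q_k-\Cov\big(Q_k,Q_k(S,S')\big)\Big)+o(1),
\]
where $S'$ is a second posterior draw. By Bayes' rule, $Q_k(S,S')$ has the same law as $Q_k$. The bracket is therefore at least $\Var Q_k$, and so $\Var Q_k\to0$. It follows that $q_0=\prod_{k\ge1}q_k$. For $k\ge1$, Jensen's inequality applied to $\E Q_k=\E\|\langle S_k\rangle\|_F^2/m_k$ gives $a_k^2\le q_k\le b_k$.

\textbf{Lower bound.} When $r_0=0$ the modes are independent, so Lemma \ref{l:one} gives $i(0,s)=\sum_{k\ge1}\kappa_k^2\iota_k(s_k)$. The tangent plane at $r$ lies above $i$. Hence, for all $s\ge0$,
\[
\sum_{k\ge1}\kappa_k^2\iota_k(s_k)\le i(r)-\frac{r_0}4(b_0-q_0)+\sum_{k\ge1}\frac{\kappa_k^2}4(b_k-q_k)(s_k-r_k).
\]
Bounding $s_k-r_k$ by $s_k$ and optimizing over $s$ proves \eqref{e:low}. Points of differentiability are dense, so $i(\lambda,0)\ge C(\lambda)$.

\textbf{Upper bound.} Fix $s\in(0,\infty)^K$ and approach $(0,s)$ through points of differentiability. Any limit of the gradients is a supergradient at $(0,s)$, and it still satisfies $q_0=\prod_{k\ge1}q_k$. Since $i(0,\cdot)$ is differentiable at $s$, this limit must have $q_k=q_k(s_k):=b_k-4\iota_k'(s_k)$. Evaluating the supporting plane at $(\lambda,0)$ gives
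\[
i(\lambda,0)\le\frac\lambda4\Big(b_0-\prod_{k\ge1}q_k(s_k)\Big)+\sum_{k\ge1}\kappa_k^2\big(\iota_k(s_k)-s_k\iota_k'(s_k)\big)=\Psi_\lambda(q(s)).
\]
The closure of the range of $q_k(\cdot)$ is $[q_k(0+),b_k]$, and $J_k$ is continuous there as an extended real function. On $[a_k^2,q_k(0+)]$ we have $J_k=0$, so taking $q_k<q_k(0+)$ cannot lower $\Psi_\lambda$. Therefore $\inf_s\Psi_\lambda(q(s))=C(\lambda)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{t:cap}]
Lemmas \ref{l:univ} and \ref{l:gauss} show that
\begin{equation}\label{e:dens}
m^{-2}\log\big(p_{S^*}(y)/\bar p_\Lambda(y)\big)\to C(\lambda)\quad\text{in probability}.
\end{equation}
This holds for every deterministic sequence of type $\mu$, and the law of the left side depends on $S^*$ only through $\Lambda$. By conditioning, it also holds for random spectra of type $\mu$.

\textbf{Achievability.} In an invariant ensemble, $y$ has density $\bar p_\Lambda$ given $\Lambda$. By Markov's inequality, $\bar p(y)\le e^m\bar p_\Lambda(y)$ with probability at least $1-e^{-m}$. Now apply \eqref{e:dens} and Lemma \ref{l:code} with $\gamma=m$.

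\textbf{Converse.} Let $f$ be the average of $\bar p_{\Lambda'}$ over the $e^{O(m\log m)}$ spectra with entries in $M^{-1}\mathbb Z\cap[0,\bar s]$. Rounding a spectrum to this grid changes $S$ by $O(1/M)$ in norm. It therefore changes $\log p_S(y)$ by $O(1+\epsilon|y|^2/M)$, uniformly in the eigenvectors. Hence $\log f(y)\ge\log\bar p_\Lambda(y)-O(m\log m)$ with probability tending to one. Apply \eqref{e:dens} and Lemma \ref{l:code} again.
\end{IEEEproof}

\subsection{Smaller Noise Powers}

For subspace classes we can also treat $\lambda=\infty$, which includes every fixed noise power. Fix $\delta\in(0,1)$, and let $L^*$ be the largest number of subspace classes for which $P_e\le\delta$ is possible.

\begin{theorem}\label{t:low}
Suppose that $n_k/m_k\to p_k\in(0,1)$ and $M/(\sigma^4m^2)\to\infty$. With $d_k=n_k(m_k-n_k)$,
\begin{align*}
\log L^*=\sum_{k=1}^K\bigg[&\frac{d_k}2\log\frac{N}{n_km_k\sigma^2(1+\sigma^2)}+\frac{d_k}4\\
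&+\frac{n_k^2}4\log\frac{n_k}{m_k}+\frac{(m_k-n_k)^2}4\log\frac{m_k-n_k}{m_k}\bigg]+o(m^2).
\end{align*}
Independent uniformly random subspaces achieve this.
\end{theorem}

\begin{IEEEproof}
Appendix \ref{a:low}.
\end{IEEEproof}

At fixed SNR the leading term is $\frac{K-2}2\sum_kd_k\log m$. The prelog factor in $1/\sigma^2$ is $\frac12\sum_kd_k$. Every sequence of noise powers has a subsequence covered by Theorem \ref{t:cap} or Theorem \ref{t:low}, so together they determine $\log L^*$ to within $o(m^2)$ at all noise levels.

\subsection{Capacity Gap}

We return to the scaling of Theorem \ref{t:cap}, with all classes sharing one spectrum $\Lambda$, and compare $C$ with two benchmarks.

In the \emph{standard} model, each class covariance has the eigenvalues of $S$ but arbitrary eigenvectors in $\mathbb R^M$.

An \emph{unfolding classifier} works with K-S classes but sees only the Gram matrices of the $K$ unfoldings of $y$, as the higher-order SVD does when it estimates the subspaces. To make this precise, let $H_1,\dots,H_d$, with $d=O(m^2)$, be an orthonormal basis for the span of the symmetric matrices $I\otimes\cdots\otimes B\otimes\cdots\otimes I$. The Gram matrices are equivalent to the statistics
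\[
G_\alpha=(\epsilon\,y^TH_\alpha y-\tr H_\alpha)/\sqrt2 .
\]
We assume that these are read with independent Gaussian errors of an arbitrarily small fixed variance $\tau>0$.

\begin{proposition}\label{p:gap}
The capacity of the standard model is
\[
C_{\rm STD}(\lambda)=\frac\lambda4\Big(\prod_kb_k-\prod_ka_k^2\Big).
\]
No unfolding classifier achieves a rate above
\[
C_{\rm UNF}(\lambda)=\sum_k\kappa_k^2\,\iota_k\Big(\lambda\kappa_k^{-2}\prod_{j\ne k}a_j^2\Big).
\]
We have $0\le C_{\rm STD}-C=O(\lambda^2)$ as $\lambda\to0$. If no $\mu_k$ is a point mass, then $C_{\rm UNF}<C$ for every $\lambda>0$.
\end{proposition}

\begin{IEEEproof}
\textbf{Standard model.} Let $f=\mathcal N(0,(\sigma^2+\tr S/M)I)$. Then $\log(p_S/f)$ has mean $m^2C_{\rm STD}+o(m^2)$ and variance $O(m^2)$. Lemma \ref{l:code} gives the converse.

For Haar eigenvectors, $\log(\bar p/f)$ is an $O(\epsilon)$-Lipschitz function of $\epsilon|y|^2$. Under both $\bar p$ and $f$, this statistic has the same mean and has variance $O(M)$. By Markov's inequality under $f$, we have $\bar p/f\le4$ at some point within $O(\sqrt M)$ of that mean. Hence $\log(\bar p/f)\le O_P(m)$ under $\bar p$, and Lemma \ref{l:code} gives achievability.

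\textbf{Unfolding.} We have
\[
G_\alpha=\epsilon\tr(SH_\alpha)/\sqrt2+G^0_\alpha+O_{L^2}(\epsilon),\qquad G^0_\alpha=\chi(H_\alpha)/\sqrt2 .
\]
Integration by parts shows that $\E[g^TH_\alpha H_\beta g\mid G^0]$ is a Stein kernel for $G^0$. The squared Wasserstein distance $W_2^2$ from a centered vector to the standard Gaussian is at most the mean squared Frobenius distance from its Stein kernel to $I$ \cite{LNP}. Here that is at most
\[
2\sum_{\alpha,\beta}\|H_\alpha H_\beta\|_F^2=2d^2/M=o(m^2),
\]
because invariance under $O_1\otimes\cdots\otimes O_K$ forces $\sum_\alpha H_\alpha^2=(d/M)I$.

Let $P_S$ be the law of the readings. Let $\Gamma_S$ be the Gaussian law with the same mean and covariance $(1+\tau)I$, and let $\bar\Gamma=\int\Gamma_S\,d\pi$. The coupling just obtained gives $W_2(P_S,\Gamma_S)=o(m)$. By convexity of divergence, it also gives $D(P_S\|\Gamma_S)\le o(m^2)/(2\tau)$. Since $\log(\Gamma_S/\bar\Gamma)$ is $O(m)$-Lipschitz,
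\[
D(P_S\|\bar\Gamma)=D(\Gamma_S\|\bar\Gamma)+o(m^2).
\]
The channel $S\mapsto\Gamma_S$ splits into $K$ independent channels, one for the traceless part of each $S_k$. In the normalization of Lemma \ref{l:one}, their limiting SNRs are $\lambda\kappa_k^{-2}\prod_{j\ne k}a_j^2/(1+\tau)$. That lemma and Fano's inequality give the bound $C_{\rm UNF}$.

\textbf{Comparison.} The choice $q_k=a_k^2$ gives $C\le C_{\rm STD}$, and \eqref{e:J} gives the $O(\lambda^2)$ bound. If no $\mu_k$ is a point mass, then $J_k(b_k)=\infty$, so a minimizer has $q_k<b_k$. Telescoping gives
\[
\prod_kb_k-\prod_kq_k>\sum_k(b_k-q_k)\prod_{j\ne k}a_j^2 .
\]
Since $J_k(q)+r(b_k-q)/4\ge\iota_k(r)$, we get $C>C_{\rm UNF}$.
\end{IEEEproof}

At low SNR, then, the K-S restriction costs nothing to first order, while unfolding can cost a great deal. For subspace classes with all $p_k=p$,
\[
\lim_{\lambda\to0}\frac{C(\lambda)}{C_{\rm UNF}(\lambda)}=\frac{1-p^K}{Kp^{K-1}(1-p)} .
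\]
For $K=3$ and $p=0.1$, this is a factor of $37$ in $\log L$.

\section{Limits of Kronecker-structured Dictionary Learning}\label{s:learn}

Now suppose that $S^*\sim\pi_\Lambda$ is unknown, with $\Lambda$ deterministic of type $\mu$, and that we wish to learn it from $y$. The dictionary $A_k$ is identifiable only through $S_k$. For subspace classes, this is the problem of recovering the mode subspaces of a noisy Tucker tensor.

\begin{theorem}\label{t:learn}
Suppose that $M/(\sigma^4m^2)\to\lambda>0$ and that $C$ is differentiable at $\lambda$, which excludes at most countably many values. Then $\Psi_\lambda$ has a unique minimizer $q^*$, and for every $k$,
\[
m_k^{-1}\,\E\big\|S_k^*-\E[S_k^*\mid y]\big\|_F^2\to b_k-q_k^* .
\]
\end{theorem}

\begin{IEEEproof}
\textbf{Uniqueness.} Every minimizer satisfies $b_0-\prod_kq_k=4C'(\lambda)$. The product is supermodular, so the coordinatewise maximum of two minimizers is again a minimizer. It has the same product, and all coordinates are positive. The two minimizers therefore coincide.

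The error in the theorem equals $b_k-\E Q_k+o(1)$, where the posterior is now taken given $y$. We show that $Q_k\to q_k^*$ in probability.

\textbf{Upper bound on each overlap.} Pass to a subsequence with $i_m\to i$. Reveal $w$ at a level $r>0$ such that $i$ is differentiable at $(r_0+\lambda,r_1,\dots,r_K)$. By Lemma \ref{l:univ}, the concentration step of Lemma \ref{l:gauss} applies to the data $(y,w)$. The overlaps given these data thus converge to the vector $q(r)$ determined by the gradient of $i$ at that point. By \eqref{e:low} and uniqueness, $q(r)\to q^*$ as $r\to0$.

For each integer $\ell\ge1$, the moment $\E Q_k^\ell$ is a fixed multiple of $\E|\langle x_k^{\otimes\ell}\rangle|^2$. By Jensen's inequality, it can only decrease when $w$ is withheld. Given $y$ alone, we therefore have $\limsup\E Q_k^\ell\le(q_k^*)^\ell$ for all $\ell$. Hence $Q_k\le q_k^*+o_P(1)$.

\textbf{The product of the overlaps.} Let $\Sigma_S=\sigma^2I+S$. De Bruijn's identity gives
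\begin{align*}
\frac{dI(S^*;y)}{d\sigma^2}&=-\tfrac12\E\big|(\Sigma_{S^*}^{-1}-\langle\Sigma_S^{-1}\rangle)y\big|^2\\
&=-\tfrac12\epsilon^3\big(\E|(S^*-\langle S\rangle)g|^2+O(\epsilon M)\big).
\end{align*}
The matrix $(S^*-\langle S\rangle)^2$ is an average of signed sums of four Kronecker products. By Lemma \ref{l:net}, the last expectation is $\E\|S^*-\langle S\rangle\|_F^2+o(M)$. In the variable $t=M/(\sigma^4m^2)$, this says
\[
\frac d{dt}\frac{I(S^*;y)}{m^2}=\frac14(b_0-\E Q_0)+o(1),
\]
locally uniformly in $t>0$. By data processing, $\E Q_0$ is monotone in $t$. Also, $m^{-2}I(S^*;y)\to C(t)$. Comparing difference quotients on the two sides of $\lambda$ gives $\E Q_0\to\prod_kq_k^*$.

Finally, $Q_k\ge0$ because the $S_k$ are positive semidefinite. The overlaps are bounded, each is at most $q_k^*+o_P(1)$, and the mean of their product tends to $\prod_kq_k^*>0$. This forces $Q_k\to q_k^*$.
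\end{IEEEproof}

For a single mode, the error $4\iota_k'(r)$ is continuous in the SNR. The interaction between modes can destroy this continuity.

\begin{corollary}\label{c:jump}
Let all $\kappa_k=1$, and let all $\mu_k$ equal one law that is not a point mass. In each of the following cases there is a $\lambda_c\in(0,\infty)$ at which $C'$ and the limiting learning error both jump.
\begin{enumerate}
\item The law is fixed and $K$ is sufficiently large.
\item The order $K\ge3$ is fixed, and the classes are subspaces with $p_k=p$ sufficiently small.
\end{enumerate}
\end{corollary}

\begin{IEEEproof}
Drop the index $k$. Wherever $C$ is differentiable, uniqueness makes the minimizer symmetric, say $(q,\dots,q)$, with $q^K=b^K-4C'(\lambda)$. It thus suffices to find a corner of $C$.

Suppose there is none. Then $q$ is continuous in $\lambda$. It tends to $a^2$ as $\lambda\to0$, by \eqref{e:J}. It tends to $b$ as $\lambda\to\infty$, because $J$ is finite below $b$. So every $q\in(a^2,b)$ is optimal for some $\lambda$. Comparing it with $a^2$ and with any $q'\in(q,b)$ gives
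\[
\tfrac\lambda4q^K\ge KJ(q),\qquad \tfrac\lambda4(q'^K-q^K)\le K\big(J(q')-J(q)\big).
\]
Consequently,
\begin{equation}\label{e:ratio}
(q'/q)^K\le J(q')/J(q).
\end{equation}
For fixed $q<q'$ this fails when $K$ is large, which proves the first case.

In the second case, let $\hat S$ be the least-squares rank-$n_k$ projection estimate in the channel of Lemma \ref{l:one}. Its error $E=\hat S-S_k$ has rank at most $2n_k$ and satisfies $\sqrt r\|E\|_F^2\le2\tr WE$. Hence $\|E\|_F^2\le8n_k\|W\|^2/r$. Since $\E\|W\|^2\to4$, we get $4\iota'(r)\le\min\{p,32p/r\}$, and so $J(p/2)\le8p$. By \eqref{e:J}, $J(2p^2)\ge p^3/(64c)$. With $q=2p^2$ and $q'=p/2$, inequality \eqref{e:ratio} gives $(4p)^{-K}\le512c\,p^{-2}$. This is false for small $p$, because $K\ge3$.
\end{IEEEproof}

\section{Conclusion}

We have found the classification capacity and the Bayes learning error of K-S models of every order $K\ge3$ with proportional ranks. One variational formula gives both, and it exhibits a first-order phase transition. The proof needs $M\gg m^2$, so it does not cover a single matrix signal. It also leaves open whether an efficient algorithm attains the learning error just above the transition.

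\appendices

\section{Quadratic Forms of Kronecker Products}\label{a:net}

\begin{lemma}\label{l:net}
Let $g\sim\mathcal N(0,I_M)$. There is a random variable $\Xi$ with $\E\Xi=O(1)$ such that, simultaneously for all $A=A_1\otimes\cdots\otimes A_K$ with $A_k\in\mathbb R^{m_k\times m_k}$,
\[
|\chi(A)|\le\Xi\,\big(m\|A\|_F+m^2\|A\|\big).
\]
\end{lemma}

\begin{IEEEproof}
Normalize so that $\|A_k\|=1$, and choose powers of two $t_k$ with $\|A_k\|_F\le t_k<2\|A_k\|_F$. There are $O(\log^Km)$ possible choices. The convex body $\{\|B\|\le1,\ \|B\|_F\le t_k\}$ has a $1/(2K)$-net, in its own norm, of size at most $(4K+1)^{m_k^2}$. By multilinearity, the supremum of $|\chi|$ over the product of these bodies is at most twice its maximum over the product of the nets. For a fixed matrix $A$, the standard tail bound for Gaussian quadratic forms \cite{BLM} is
\[
\Pr\big[|\chi(A)|>2\|A\|_F\sqrt u+2\|A\|u\big]\le2e^{-u}.
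\]
Take a union bound over the $e^{O(m^2)}$ net points and integrate the tail.
\end{IEEEproof}

\section{Proof of Lemma \ref{l:one}}\label{a:one}

Drop the index $k$ and write $n$ for $m_k$. Let $\mathcal L(r)$ be the double integral defining $\iota(r)$, so that $\mathcal L(0)=-1/4$. We use three published facts.
\begin{itemize}
\item The spectral law of $Y=\sqrt rS+W$ tends in probability to $f_r$, and $\|W\|\to2$ \cite{AGZ}.
\item The free convolution of $\mu$ with a semicircle of variance $t$ has a density $h_t\le1/(\pi\sqrt t)$. Its cube is Lipschitz, locally uniformly in $t>0$ \cite{Bia}.
\item For $0<s<t$, the logarithmic double integral of $h_t$ exceeds that of $h_s$ by $\frac{2\pi^2}3\int_s^t\!\int h_u(x)^3\,dx\,du$ \cite{Voi}.
\end{itemize}

\textbf{The limit.} The density $\varphi$ of $Y$ depends only on its ordered eigenvalues $u$. These have density $c_n\varphi(u)V(u)$, where $V(u)=\prod_{i<j}(u_j-u_i)$ and $c_n$ depends only on $n$. Let $\bar u$ list the quantiles of $f_r$ at the levels $(i-\frac12)/n$. Let $\Omega$ be the set of ordered $u$ with
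\[
\max_i|u_i|\le\sqrt r\,\bar s+3,\qquad \sum_i|u_i-\bar u_i|\le\delta n .
\]
Then $\Pr[\Omega]\to1$. Since $\nabla\log\varphi(Y)=-\frac n2(Y-\sqrt r\,\E[S\mid Y])$, we have $\log\varphi(u)=\log\varphi(\bar u)+O(\delta n^2)$ on $\Omega$.

Next, $n^{-2}\log\int_\Omega V\to\mathcal L(r)/2$ as $n\to\infty$ and then $\delta\to0$. The upper bound follows by truncating the logarithm from below. For the lower bound, integrate over the cube $|u_i-\bar u_i|\le n^{-2}$. The quantiles are at least $\pi/n$ apart, so $\log V=n^2\mathcal L(r)/2+o(n^2)$ on this cube. Combining these estimates,
\[
\log\varphi(Y)=-\log c_n-n^2\mathcal L(r)/2+o_P(n^2).
\]
Subtract this from the same formula for $W$, which is the case $r=0$. The information density is then $n^2\iota(r)+o_P(n^2)$. Its variance is $O(n^2)$ by the Poincar\'e inequality, so its normalized mean converges too.

\textbf{Regularity.} Monotonicity and concavity pass to the limit. Rescaling the third fact gives
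\[
\iota'(r)=\frac1{4r}\Big(1-\frac{4\pi^2}3\int f_r^3\Big),
\]
which is continuous by the second fact. The bound $f_r\le1/\pi$ controls the negative part of $\mathcal L(r)$. The positive part diverges as $r\to\infty$ unless $\mu$ is a point mass.

\textbf{Small $r$.} Let $P_0$ be the law of $\sqrt r\,\E S+W$. Then
\[
I(S;Y)=\tfrac{rn}4\E\|S-\E S\|_F^2-D(P_Y\|P_0).
\]
Let $Q=n^{-1}\tr(\Lambda O\Lambda O^T)$ with $O$ Haar on $SO(n)$. Bounding the divergence by the R\'enyi divergence of order two gives
\[
D(P_Y\|P_0)\le\log\E\exp\big(\tfrac{rn^2}2(Q-\E Q)\big).
\]
The function $Q$ is Lipschitz in $O$ with constant $\ell=2\bar s\|\Lambda\|_F/n$. Concentration on $SO(n)$ gives $\log\E e^{\theta(Q-\E Q)}\le c\,\theta^2\ell^2/n$ \cite{Mec}. This proves \eqref{e:small}.

\section{Proof of Theorem \ref{t:low}}\label{a:low}

We apply Laplace's method, as in \cite{CB}, but in a dimension of order $m^2$. Choose bases in which $S_k^*=\mathrm{diag}(I,0)$. For almost every $S_k$, there is a unique $B_k\in\mathbb R^{(m_k-n_k)\times n_k}$ with $\|B_k\|<1$ such that the range of $S_k$ is spanned by
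\[
\begin{bmatrix}(I-B_k^TB_k)^{1/2}\\B_k\end{bmatrix}.
\]
The singular values of $B_k$ are the sines of the principal angles. Put
\[
\omega=\frac{\epsilon^2}{1+\epsilon},\qquad\gamma_k=\frac{\omega N}{n_k},\qquad\mathcal E=\sum_k\gamma_k\|B_k\|_F^2 .
\]
The hypotheses imply $\omega N/m^2\to\infty$ and $\epsilon\sqrt M=o(\gamma_k)$.

\textbf{The likelihood.} With $T=I+(\sqrt{1+\epsilon}-1)S^*$, the log-likelihood ratio is exactly $\xi-D$, where
\[
\xi=\frac{\epsilon\,\chi\big(T(S-S^*)T\big)}{2(1+\epsilon)},\qquad
D=\frac{\omega N}2\Big(1-\prod_k\big(1-\|B_k\|_F^2/n_k\big)\Big).
\]
In particular,
\begin{equation}\label{e:D}
\frac{\mathcal E}2\max\Big\{\frac1K,\,1-\frac{\mathcal E}{\omega N}\Big\}\le D\le\frac{\mathcal E}2 .
\end{equation}
Expand $S-S^*$ in the differences $\Delta_k=S_k-S_k^*$. These satisfy $\|\Delta_k\|\le1$, $\|\Delta_k\|_F^2=2\|B_k\|_F^2$ and
\[
\Delta_k=\begin{bmatrix}0&B_k^T\\B_k&0\end{bmatrix}+E_k ,
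\]
where $E_k$ has nuclear norm at most $4\|B_k\|_F^2$.

Project $g$ onto the range of $S_j^*$ in each mode $j\ne k$, and unfold it along mode $k$. Its centered Gram matrix is a centered Wishart matrix with $N/n_k\gg m$ degrees of freedom, so it has norm $O_P(\sqrt M)$. Let $Z_k$ be its lower left block divided by $\sqrt{N/n_k}$. The rows of $Z_k$ are conditionally i.i.d.\ Gaussian with covariance $I+o_P(1)$. Hence $\|Z_k\|_F^2=d_k+o_P(m^2)$ and $\|Z_k\|=O_P(\sqrt m)$. We claim that, uniformly in $S$,
\begin{equation}\label{e:lan}
\xi=\sum_k\sqrt{\gamma_k}\tr B_k^TZ_k+o_P(1)(\mathcal E+m^2).
\end{equation}

\textbf{The remainder.} The sum in \eqref{e:lan} is the part of $\xi$ that is linear in the $B_k$. Multiplying by $T$ on both sides turns a Kronecker product into four such products, with coefficients at most $1+\epsilon$, and increases no norm of a factor. By the Wishart bound, the terms containing $E_k$ contribute $O_P(\epsilon\sqrt M)\|B_k\|_F^2=o_P(1)\mathcal E$.

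Every other term contains two differences $\Delta_j$ and $\Delta_k$. By Lemma \ref{l:net}, it contributes at most
\[
O_P(\epsilon)\big(\sqrt M\|B_j\|_F\|B_k\|_F+m^2\big).
\]
This suffices if $\epsilon\le m^{-1/4}$.

If $\epsilon>m^{-1/4}$, normalize the factors in modes $j$ and $k$ to Frobenius norm one. Using the SVD, split each into a part of operator norm at most $m^{-1/3}$ and a part of nuclear norm at most $m^{1/3}$. For a product containing a part of the first kind, Lemma \ref{l:net} gives $|\chi|=O_P(\sqrt M+m^{5/3})$. For the remaining product, view $g$ as an $m_j\times m_k\times M/(m_jm_k)$ tensor. A net argument bounds its squared spectral norm by $O_P(m+M/m^2)=O_P(M/m^2)$. Expanding the two parts into rank-one matrices then gives $|\chi|=O_P(m^{2/3}M/m^2)$. The whole term is thus
\[
O_P(\epsilon Mm^{-4/3})\|B_j\|_F\|B_k\|_F=O_P(m^{-1/12})\,\mathcal E .
\]
This proves \eqref{e:lan}.

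\textbf{Integration.} The $k$th Grassmannian has volume
\[
V_k=\frac{v_{m_k}}{v_{n_k}v_{m_k-n_k}},\qquad v_n=\prod_{j\le n}\frac{2\pi^{j/2}}{\Gamma(j/2)} .
\]
Its nontrivial principal angles have density proportional to
\[
\prod_is_i^{|m_k-2n_k|}\prod_{i<j}|s_i^2-s_j^2|,\qquad s_i=\sin\theta_i ,
\]
with respect to $d\theta$ \cite{Jam}. Lebesgue measure on $B_k$ gives the same expression with respect to $ds$. Hence $B_k$ has density $V_k^{-1}\prod_i(\cos\theta_i)^{-1}\ge V_k^{-1}$.

Insert \eqref{e:lan} and the upper bound in \eqref{e:D}, and complete the square. The resulting Gaussian puts almost all its mass on $\|B_k\|<1$, because $\gamma_k/m\to\infty$. This proves the lower bound in
\begin{equation}\label{e:lap}
\int e^{\xi-D}d\pi=e^{o_P(m^2)}\prod_kV_k^{-1}(2\pi e/\gamma_k)^{d_k/2}.
\end{equation}

For the upper bound, replace each singular value $\sin\theta$ by $\psi(\theta)=(1-1/m)\sin\theta+\theta/m$. This moves $B_k$ by at most $\|B_k\|_F/m$, which is absorbed by the error in \eqref{e:lan}. Since $\psi\ge\sin$ and $\psi'\ge\max\{\cos,1/m\}$, the new coordinate has density at most $m^{m_k}/V_k$. On the region $\mathcal E\le m\sqrt{\omega N}$, \eqref{e:D} gives $D=(1-o(1))\mathcal E/2$, and Gaussian integration gives the right side of \eqref{e:lap}. Outside this region $\mathcal E\gg m^2$, so $\xi-D\le-\mathcal E/(4K)$ with probability tending to one. That part of the integral is negligible.

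By \eqref{e:lap}, the information density is
\[
\sum_k\Big[\log V_k+\frac{d_k}2\log\frac{\gamma_k}{2\pi e}\Big]+o_P(m^2).
\]
Stirling's formula gives $\log v_n=\frac{n^2}4\log\frac{2\pi e}n+\frac{n^2}8+O(n\log n)$, which turns this into the expression in the theorem. Both bounds of Lemma \ref{l:code}, with $f=\bar p=\bar p_\Lambda$ and $\gamma=m$, complete the proof.

\end{document}
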